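# Width versus Degree: Adaptive Approximation Rates for Shallow Universal Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow universal polynomial network (SUPN) combines $N$ activated polynomials of degree $M$ in $D$ variables. Increasing either $N$ or $M$ gives universality. We ask whether the two resources are interchangeable when the roughness of the target is unevenly distributed. For the unit ball of $W^{s,q}$ in $L^p$, with $1\le q\le p<\infty$, $\delta=1/q-1/p$ and $s>D\delta$, we show that the worst-case error is

$$\max_{1\le k\le D}\ (NM^k)^{-(s-(D-k)\delta)/k}$$

up to logarithmic factors, provided that $N$ and $M$ exceed a power of $\log(NM)$. For the ReLU activation this holds for every such $s$. For $\tanh$, with at most exponentially large outer weights, it holds for $s\le 1+(D-1)\delta$. It also holds for larger $s$ if $D=1$ or if the network is sufficiently narrow or wide. When $q<p$ there are thus $D$ regimes, and the $k$-th is governed by targets concentrated near a $k$-dimensional plane. Narrow SUPNs beat polynomials by a power of the parameter count, but matching adaptive splines requires $N\ge M^{D(D-1)\delta/(s-D\delta)-o(1)}$. The main tool is a theorem on separating an arbitrary family of small cubes by polynomials of low degree.

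## 1 Introduction

Functions arising in surrogate modeling are often smooth on most of their domain and rough near a few fronts, edges or points. An efficient approximator must move its degrees of freedom to those places. The classical test of this ability is to approximate the unit ball of $W^{s,q}$ in a stronger norm $L^p$. With $P$ parameters and $\delta=1/q-1/p$, polynomials attain only the order $P^{-s/D+\delta}$. Adaptive piecewise polynomials attain $P^{-s/D}$ (Birman & Solomyak, 1967), which is optimal among continuous methods (DeVore et al., 1989).

Morrow et al. (2026) introduced SUPNs, which have one hidden layer and a trainable polynomial inside each activation. They proved universality both at fixed degree and at fixed width, and they observed that degree is the cheaper resource in training. Their error bounds show that one neuron does as well as a polynomial. These bounds do not say whether SUPNs are adaptive, or how a parameter budget should be divided between width and degree.

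Other theory does not settle these questions. For affine pre-activations, the rate $N^{-s/D}$ with $p=q$ goes back to Mhaskar (1996); Li et al. (2026) give a recent construction for $\tanh$. Wang (2026) determines the exponents for ReLU$^k$ ridge networks on critical Besov classes. Deep ReLU networks are adaptive for all $s>D\delta$ (Siegel, 2023), but the proof relies on composition. The closest result in method is due to DeVore & Yu (1986), who showed that rational functions of degree $M$ attain the order $M^{-s/D}$. That is the accuracy of $M$ adaptive cells, although about $M^D$ coefficients are available.

The difficulty is to make one polynomial of degree $M$ serve many more than $M$ cells, in positions dictated by the target. There is an evident obstruction: on a $k$-dimensional plane, the network has only about $NM^k$ parameters. We prove that, up to logarithms, coordinate planes are the worst case. Curved, clustered and fractal arrangements cost no more. This gives the rate in the abstract. To our knowledge, no rate in both width and degree was previously known for $q<p$.

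Our separation theorem is related to polynomial partitioning (Guth & Katz, 2015; Matoušek & Patáková, 2015). A partitioning polynomial isolates many cells, but it gives a shallow network no way to assign them independent values. We construct rational partitions of unity instead. The ingredients are the radial isotropic position of Forster (2002), which is related to the balanced metrics of Donaldson (2009), random hyperplane rounding (Goemans & Williamson, 1995), and a count over faces in the style of Vitushkin (see Yomdin & Comte, 2004).

Section 2 fixes the setting and lists the results that we quote. Section 3 proves the separation theorem. Section 4 derives the upper and lower bounds and combines them in Corollary 4.5. Section 5 records what remains open, and the appendix proves a technical lemma.

## 2 Function approximation

### 2.1 Ansatzes and targets

Let $\Omega=[0,1]^D$ and $[N]=\{1,\dots,N\}$, and let $\mathbb P_M$ be the real polynomials of total degree at most $M$ in $D$ variables. For $\sigma\in\{\tanh,\mathrm{ReLU}\}$, define

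$$\mathcal F^\sigma_{N,M}=\Big\{\sum_{n\in[N]}c_n\,\sigma(u_n):\ u_n\in\mathbb P_M,\ |c_n|\le \exp\big((NM)^3\big)\Big\}.$$

These are SUPNs with the total-degree index set, and they have $P\asymp NM^D$ parameters. The coefficients of the $u_n$ are unrestricted. By homogeneity, the bound on $c_n$ is no restriction for ReLU. For $\tanh$, any larger fixed exponent in place of $3$ gives the same results.

Fix $1\le q\le p<\infty$ and $s>D\delta$, where $\delta=1/q-1/p\in[0,1)$. Let $\mathcal B$ be the unit ball of a normed space $X$ with $B^s_{q,1}(\Omega)\hookrightarrow X\hookrightarrow B^s_{q,\infty}(\Omega)$, for example $X=W^{s,q}(\Omega)$. We study

$$\mathcal E^\sigma(N,M)=\sup_{f\in\mathcal B}\ \inf_{F\in\mathcal F^\sigma_{N,M}}\|f-F\|_{L^p(\Omega)}.$$

Put

$$\tau=s-D\delta,\qquad \gamma_k=\delta+\frac{\tau}{k},\qquad \Psi(N,M)=\max_{k\in[D]}(NM^k)^{-\gamma_k},\qquad \ell=\lceil\log(8NM)\rceil .$$

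Constants, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on $D,s,p,q,X$. We write $|A|$ for Lebesgue measure and $\#A$ for cardinality.

### 2.2 Known results

**Theorem 2.1** (Warren, 1968; see also Goldberg & Jerrum, 1995). *Let $\Delta\ge1$. If $G$ is a polynomial of degree at most $\Delta$ on $\mathbb R^j$, then $\{G\ne0\}$ has at most $C_j\Delta^j$ connected components. Any $t$ polynomials of degree at most $\Delta$ on $\mathbb R^n$ realize at most $(8e\Delta t)^n$ sign vectors in $\{-1,0,1\}^t$.*

**Theorem 2.2** (Brudnyi & Ganzburg, 1973). *For a cube $Q\subset\mathbb R^D$, a nonzero $G\in\mathbb P_\Delta$ and $\epsilon>0$,*

$$\big|\{y\in Q:|G(y)|\le\epsilon\|G\|_{L^\infty(Q)}\}\big|\le4D\epsilon^{1/\Delta}|Q|.$$

Fix an integer $r>s$. Let $\Pi_j$ be the orthogonal projection onto the functions that agree with an element of $\mathbb P_r$ on each dyadic cube of side $2^{-j}$ in $\Omega$.

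**Theorem 2.3** (see DeVore & Popov, 1988). *The operators $\Pi_j$ are uniformly bounded on $L^q(\Omega)$, and $\|f-\Pi_jf\|_{L^q}\lesssim2^{-js}\|f\|_{B^s_{q,\infty}}$.*

## 3 Separating cubes by polynomials

Divide $\Omega$ into $K^D$ *grid cubes* $Q$ of side $1/K$, with centers $x_Q$. Let $Q^*=x_Q+[-D/K,D/K]^D$. These enlarged cubes lie in $\Omega^*=[-D,D+1]^D$. A family of grid cubes is *spaced* if its centers are at mutual distance at least $10D^2/K$, in which case the $Q^*$ are disjoint. By taking residue classes, any family splits into $O(1)$ spaced families.

Throughout this section, $\mathcal Q$ is a nonempty spaced family of at most $m\le K^D$ cubes. The integer $\lambda$ exceeds a sufficiently large constant and satisfies $K^D,M\le e^\lambda$. Define

$$W=W(m,K,M)=\max_{0\le k\le D}\frac{\min(m,K^k)}{M^k}\ \ge1 .$$

The $k$-th ratio compares the number of cubes that can lie along a coordinate $k$-plane with the dimension of $\mathbb P_M$ on that plane. We will split $\mathcal Q$ into about $W$ classes, each of which is separated by polynomials of degree about $M$. The first lemma is Forster's theorem for a continuous measure.

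**Lemma 3.1** (Isotropic basis). *Let $\mu$ be normalized Lebesgue measure on a subset of $\Omega^*$ of positive measure, and let $n=\dim\mathbb P_M$. There is a basis $\Phi=(\Phi_1,\dots,\Phi_n)$ of $\mathbb P_M$ such that $\phi=\Phi/|\Phi|$ satisfies $\int\phi\phi^\top d\mu=I/n$.*

*Proof.* Fix a basis $\Phi^0$. It vanishes nowhere, since $1\in\mathbb P_M$. Hence $J(A)=\int\log|A\Phi^0|\,d\mu$ is smooth on $SL_n(\mathbb R)$. If $\xi$ is a top right singular vector of $A$, then $|A\Phi^0|\ge\|A\|\,|\langle\xi,\Phi^0\rangle|$. By Theorem 2.2, $\int\log|\langle\xi,\Phi^0\rangle|\,d\mu$ is bounded below over unit vectors $\xi$. Thus $J(A)\to\infty$ as $\|A\|\to\infty$, and $J$ has a minimizer $A$.

Set $\Phi=A\Phi^0$. Differentiating $J(e^{tH}A)$ at $t=0$ gives $\int\phi^\top H\phi\,d\mu=0$ for every symmetric $H$ of trace zero. So $\int\phi\phi^\top d\mu$ is a multiple of $I$, and its trace is one. $\square$

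**Lemma 3.2** (Component count). *If $G\in\mathbb P_{tM}$ with $t\ge1$, then $\bigcup_{Q\in\mathcal Q}Q^*\setminus\{G=0\}$ has $O(t^DM^DW)$ connected components.*

*Proof.* A component $U$ lies in a single $Q^*$. Among the closed faces of $Q^*$, including $Q^*$ itself, choose a face $F$ of least dimension that meets $U$. Let $H$ be its affine hull, take $y\in U\cap F$, and let $U'$ be the component of $H\setminus\{G=0\}$ containing $y$.

A path in $U'$ starting at $y$ cannot leave $F$. Otherwise its first point on the relative boundary of $F$ would belong to both $U$ and a smaller face. Therefore $U'\subset U$, and distinct components $U$ give distinct pairs $(H,U')$.

A plane $H$ of codimension $k$ is obtained by freezing $k$ coordinates, each at one of at most $2K$ values. Also, each cube has $3^D$ faces. So there are $O(\min(m,K^k))$ such planes. By Theorem 2.1, the number of pairs is at most a constant times $\sum_{k=0}^D\min(m,K^k)(tM)^{D-k}$. $\square$

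**Lemma 3.3** (Weak separation). *Let $E\subset\bigcup_{Q\in\mathcal Q}Q^*$ have positive measure. There are everywhere positive $a_Q\in\mathbb P_{2M}$ and a set $E'\subset E$ with $|E'|\ge|E|/2$ such that*

$$a_Q(y)\gtrsim\frac1{\lambda^DW}\sum_{Q'\in\mathcal Q}a_{Q'}(y)\qquad\text{for all }Q\in\mathcal Q,\ y\in E'\cap Q^*.$$

*Proof.* Apply Lemma 3.1 to normalized Lebesgue measure $\mu$ on $E$, and set

$$a_Q(y)=\int_{Q^*}\langle\Phi(y),\phi(y')\rangle^2\,d\mu(y').$$

Then $a=\sum_Qa_Q=|\Phi|^2/n$ is positive, and

$$\frac{a_Q(y)}{a(y)}=n\int_{Q^*}\langle\phi(y),\phi(y')\rangle^2\,d\mu(y').\tag{1}$$

Call $y$ and $y'$ *far* if $\langle\phi(y),\phi(y')\rangle<1/2$. For a standard Gaussian vector $\xi$, the polynomial $\langle\xi,\Phi\rangle$ has the same sign at two given far points with probability at most $2/3$. Let $t=C_1\lambda$, where $C_1$ is a large integer. By Fubini's theorem, there are nonzero $\xi_1,\dots,\xi_t$ such that the far pairs on which all $t$ signs agree have $\mu\otimes\mu$-measure at most $(2/3)^t$.

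Apply Lemma 3.2 to $G=\prod_i\langle\xi_i,\Phi\rangle$. There are at most $T=Ct^DM^DW$ components, and all $t$ signs are constant on each. Almost every $y\in E$ lies in a component $U(y)$. Remove from $E$ the zeros of $G$ and the following two sets.

- The points with $\mu(U(y))<1/(4T)$. These have $\mu$-measure at most $1/4$.
- The points with $\mu\{y'\in U(y):y'\text{ is far from }y\}>1/(8T)$. By Markov's inequality, these have $\mu$-measure at most $8T(2/3)^t$. Since $T\le Ct^De^{(D+1)\lambda}$, this is at most $1/4$ for large $C_1$.

For a remaining point $y\in Q^*$, the points of $Q^*$ that are not far from $y$ have $\mu$-measure at least $1/(8T)$. Hence (1) is at least $n/(32T)\gtrsim1/(\lambda^DW)$, because $n\ge M^D/D!$. Finally, adding $a/\#\mathcal Q$ to each $a_Q$ makes it positive and only doubles the sum. $\square$

**Theorem 3.4** (Separation). *There are a set $Z$ with $|Z|\le e^{-\lambda}$, a partition of $\mathcal Q$ into $O(\lambda^{D+1}W)$ classes, and everywhere positive polynomials $v_Q$ of degree $O(\lambda^4M)$ such that, for each class $\mathcal C$ and each $Q\in\mathcal C$,*

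$$\sum_{Q'\in\mathcal C\setminus\{Q\}}v_{Q'}\le e^{-\lambda}v_Q\qquad\text{on }Q^*\setminus Z.$$

*Proof.* *Step 1: exhaustion.* Apply Lemma 3.3 first to $\bigcup Q^*$ and then to each successive remainder $E\setminus E'$, for $4\lambda$ rounds in total. If a remainder is null, reuse the previous polynomials. The final remainder $Z_1$ has measure at most $2^{-4\lambda}|\Omega^*|\le e^{-\lambda}/2$. Let $a_Q^{(i)}$ be the polynomials of round $i$, with sum $a^{(i)}$, and set

$$w_Q=\frac1{4\lambda}\sum_i\frac{a_Q^{(i)}}{a^{(i)}},\qquad b_Q=w_Q\prod_ia^{(i)}.$$

Each $b_Q$ is a positive polynomial of degree at most $8\lambda M$. We have $\sum_Qw_Q=1$, and $w_Q\ge1/L$ on $Q^*\setminus Z_1$ for an integer $L\lesssim\lambda^{D+1}W$.

*Step 2: coloring.* For $y\in Q^*\setminus Z_1$, call $Q'\ne Q$ a *rival at $y$* if $b_{Q'}(y)>b_Q(y)/2$. There are at most $2L$ rivals. Color the cubes independently and uniformly with $2L$ colors. For fixed $y$, the probability that at least $\lambda$ rivals have the color of $Q$ is at most

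$$\binom{2L}{\lambda}(2L)^{-\lambda}\le\frac1{\lambda!}.$$

So for some coloring, the set $Z_2$ of such points has measure at most $|\Omega^*|/\lambda!\le e^{-\lambda}/2$. Take its color classes as the partition, and put $Z=Z_1\cup Z_2$.

*Step 3: removing the last rivals.* We distinguish the few remaining rivals by inverse distance weights, as in Shepard (1968). Let $d_Q(y)=1+K^2|y-x_Q|^2$. Then $1\le d_Q\le e^{3\lambda}$ on $\Omega^*$. On $Q^*$ we have $d_Q\le2D^4$ and $d_{Q'}\ge81D^4$ for $Q'\neq Q$, so $d_{Q'}\ge e^3d_Q$.

Fix a class $\mathcal C$, let $R=\min(\lambda,\#\mathcal C)$, and define

$$z_Q=b_Q^{5\lambda^2}d_Q^\lambda,\qquad S=\sum_{A}\prod_{Q'\in A}z_{Q'},\qquad S_Q=\sum_{A\ni Q}\prod_{Q'\in A}z_{Q'},\qquad v_Q=\frac{S_Q}{d_Q^\lambda},$$

where $A$ runs over the $R$-element subsets of $\mathcal C$. Since $z_Q$ divides $S_Q$, the function $v_Q$ is a positive polynomial of degree $O(\lambda^4M)$.

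Evaluate at $y\in Q^*\setminus Z$. If $Q'\ne Q$ is not a rival, then $z_{Q'}\le2^{-5\lambda^2}e^{3\lambda^2}z_Q<z_Q$. Thus at most $R-1$ members of $\mathcal C$ have $z_{Q'}>z_Q$. For every other member, exchanging $Q'$ and $Q$ in the sets $A$ shows that $S_{Q'}\le S_Q$. Since $S_{Q'}\le S$ always holds,

$$RS=\sum_{Q'\in\mathcal C}S_{Q'}\le(R-1)S+mS_Q.$$

Hence $S_Q\ge S/m$, and $v_{Q'}/v_Q\le me^{-3\lambda}$ for every $Q'\in\mathcal C\setminus\{Q\}$. Summing over $Q'$ and using $m\le e^\lambda$ completes the proof. $\square$

## 4 Approximation bounds in width and degree

Proposition 4.1 converts the separation theorem into networks for sparse piecewise polynomials. Theorem 4.3 applies it to a multiscale expansion of the target, and Theorem 4.4 gives the lower bound. Corollary 4.5 states when the bounds agree.

### 4.1 Sparse piecewise polynomials

**Proposition 4.1.** *Let $g=\sum_Qg_Q\mathbf 1_Q$ be a sum over at most $m\le K^D$ grid cubes, with $g_Q\in\mathbb P_r$ and $\|g\|_{L^\infty}\le1$. Let $\lambda\ge2$ be an integer with $K^D,M\le e^\lambda$, and suppose that*

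$$\omega:=\max_{k\in[D]}\frac{\min(m,K^k)}{NM^k}\le1.\tag{2}$$

*Then there is a network $F$ of width at most $\lambda^CN$ and degree at most $\lambda^CM$, with outer weights $O(1)$, such that*

$$\|g-F\|_{L^p(\Omega)}\lesssim\begin{cases}e^{-\lambda},&\sigma=\mathrm{ReLU},\\ e^{-\lambda}+\omega\,(m/K^D)^{1/p},&\sigma=\tanh.\end{cases}$$

*Proof.* We may assume that the cubes are spaced. Put

$$M'=\min(M,m,K),\qquad W=W(m,K,M'),\qquad A_1=\lfloor N/W\rfloor,\qquad A_2=\lfloor M/M'\rfloor.$$

If $M'=M$, then $W=N\omega$. If $M'<M$, then $W=1$ and $NM/M'\ge1/\omega$. In both cases $A_1,A_2\ge1$ and $A_1A_2\ge1/(4\omega)$.

Apply Theorem 3.4 with $M'$ in place of $M$ and $C_1\lambda$ in place of $\lambda$, where $C_1$ is a large integer. Write $\eta=e^{-C_1\lambda}$. Fix a class $\mathcal C$, and let $U$ be the union of its cubes. For polynomials $(u_Q)_{Q\in\mathcal C}$, define the rational function

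$$\mathcal G(u_Q)=\frac1V\sum_{Q\in\mathcal C}v_Qu_Q,\qquad V=\sum_{Q\in\mathcal C}v_Q>0.$$

On $(Q^*\cap\Omega)\setminus Z$, it differs from $u_Q$ by at most $2\eta\max_{Q'}\|u_{Q'}\|_{L^\infty(\Omega)}$.

*The indicator of $U$.* Set

$$\rho_0=\mathcal G\big(D^2-K^2|y-x_Q|^2\big),\qquad \rho_i=\mathcal G\big(\tfrac14-K^2(y_i-x_{Q,i})^2\big),\quad i\in[D].$$

Each of these is negative somewhere, so its zero set is null. Hence, almost everywhere,

$$\chi:=\prod_{i=0}^D\mathbf 1_{\rho_i>0}=2^{-D-1}\sum_{I\subset\{0,\dots,D\}}\operatorname{sgn}\prod_{i\in I}(V\rho_i).\tag{3}$$

Outside $\bigcup_{Q\in\mathcal C}Q^*$, every term of $\rho_0$ is negative, so $\chi=0$. On $Q\setminus Z$ we have $\rho_0>0$. On $(Q^*\cap\Omega)\setminus Z$, the sign of $\rho_i$ for $i\in[D]$ is that of $\frac14-K^2(y_i-x_{Q,i})^2$, unless this quantity is $O(K^2\eta)$. Consequently $\chi=\mathbf 1_U$ on $\Omega\setminus Z'$, where $Z'\supset Z$ and $|Z'|\lesssim K^2\eta$.

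*The $\tanh$ case.* Since $|g_Q|\le1$ on $Q$, the monomial coefficients of $g_Q$ are $O(K^r)$. Thus $\rho=\mathcal G(g_Q)$ satisfies $|\rho-g|\lesssim K^r\eta$ and $|\rho|\le2$ on $U\setminus Z$.

Choose $\theta\in[2,3]$ so that $A_1A_2(\rho+\theta)$ is not a constant integer. Hermite's identity gives

$$\lfloor A_1A_2(z+\theta)\rfloor=\sum_{i=0}^{A_1-1}\big\lfloor A_2(z+\theta)+i/A_1\big\rfloor.$$

For $z\in[-2,2]$, each summand is nondecreasing with values in $\{0,\dots,5A_2\}$. Each of its $O(\lambda)$ binary digits therefore jumps at most $5A_2$ times. Away from the jumps, such a digit equals $(1+\operatorname{sgn}\pi(z))/2$ for a polynomial $\pi$ of degree at most $5A_2$. Dividing by $A_1A_2$ and subtracting $\theta$, we obtain a sum $H=\sum_\nu h_\nu\operatorname{sgn}\pi_\nu$ of $O(\lambda A_1)$ terms, with $\sum|h_\nu|\lesssim1$, such that

$$|H(z)-z|\le4\omega\qquad\text{if }|z|\le2\text{ and }A_1A_2(z+\theta)\notin\mathbb Z.$$

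The function $\pi_\nu(\rho)$ has the sign of the polynomial $V^{\deg\pi_\nu}\pi_\nu(\rho)$. By (3), $\chi H(\rho)$ is almost everywhere a combination of $O(\lambda A_1)$ signs of polynomials of degree $O(\lambda^4M'A_2)$. It is bounded, and almost everywhere on $\Omega\setminus Z'$,

$$|\chi H(\rho)-g\mathbf 1_U|\le(4\omega+CK^r\eta)\mathbf 1_U.$$

Now sum over the nonempty classes, of which there are at most $m$. This gives $O(\lambda^{D+2}N)$ signs of polynomials of degree $O(\lambda^4M)$, with $L^p$ error at most

$$4\omega(m/K^D)^{1/p}+CK^r\eta+Cm(K^2\eta)^{1/p}.$$

The last two terms are $O(e^{-\lambda})$ for large $C_1$. Finally, $\tanh(\kappa u)\to\operatorname{sgn}u$ in $L^p(\Omega)$ as $\kappa\to\infty$.

*The ReLU case.* Expand the coefficient of $y^\alpha$ in $g_Q$ as $\sum_\nu2^\nu\varepsilon_{Q,\alpha,\nu}+O(\eta)$, with digits $\varepsilon_{Q,\alpha,\nu}=\pm1$. Here $\nu$ runs over a common range of $O(\lambda)$ integers with $2^\nu\lesssim K^r$. On $Q\setminus Z$, the sign of $\mathcal G(\varepsilon_{Q,\alpha,\nu})$ is the digit belonging to $Q$. Hence

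$$\chi\sum_{\alpha,\nu}2^\nu y^\alpha\operatorname{sgn}\mathcal G(\varepsilon_{Q,\alpha,\nu})$$

is $O(K^r)$ on $\Omega$, and it is within $O(\eta)$ of $g\mathbf 1_U$ outside $Z'$. By (3), it is a combination of $O(\lambda)$ functions $y^\alpha\mathbf 1_{u>0}$, where $u$ is a nonzero polynomial of degree $O(\lambda^4M)$. Each of these is the $L^p$ limit of $\mathrm{ReLU}(\kappa u+y^\alpha)-\mathrm{ReLU}(\kappa u)$ as $\kappa\to\infty$.

Summing over the classes gives width $O(\lambda^{D+2}N)$ and error $O(mK^r(K^2\eta)^{1/p})$, which is $O(e^{-\lambda})$ for large $C_1$. The outer weights can be normalized by homogeneity. $\square$

### 4.2 Upper bounds

For $\tanh$ we first subtract a polynomial from the target, a device that goes back to Freud (1966) in rational approximation. The next lemma is proved in Appendix A by finite differences, in the spirit of Mhaskar (1996).

**Lemma 4.2.** *Let $\pi$ have degree less than $nM$ in each variable, and let the absolute values of its monomial coefficients sum to at most $B\ge2$. Then $\pi$ is uniformly within $1/B$ on $\Omega$ of a $\tanh$ network of width $2n^D$ and degree $DM$, with outer weights at most $(nB)^{Cn}$ in absolute value.*

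Define

$$\Psi^+(N,M)=\max_{k\in[D]}\ (NM^k)^{-\gamma_k}\,N^{(\gamma_k-1)_+(1-k/D)}.$$

**Theorem 4.3** (Upper bound). *There is a constant $C$ such that, whenever $N,M\ge\ell^C$,*

$$\mathcal E^{\mathrm{ReLU}}(N,M)\le\ell^C\Psi(N,M),\qquad\mathcal E^{\tanh}(N,M)\le\ell^C\Psi^+(N,M).$$

*Proof.* It suffices to attain these errors, for arbitrary $N,M\ge1$, with width $\ell^CN$, degree $\ell^CM$ and outer weights at most $\exp(CN^2M)$. The theorem then follows by using $\lfloor N/\ell^C\rfloor$ and $\lfloor M/\ell^C\rfloor$ and enlarging $C$, since $\Psi$ and $\Psi^+$ are maxima of monomials. We will use the inequalities

$$\Psi\ge(N^{1/D}M)^{-s}\ge(NM)^{-s}.$$

Let $f\in\mathcal B$.

*Step 1: low frequencies.* For ReLU, put $j_0=0$ and $f_0=0$. For $\tanh$, let $K_0=2^{j_0}$ satisfy $K_0\le N^{1/D}M<2K_0$. Extend $f$ boundedly to $B^s_{q,\infty}(\mathbb R^D)$, and let $f_0$ be a smooth Littlewood–Paley truncation of $f$ to frequencies in $[-K_0,K_0]^D$. Then

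$$\|f-f_0\|_{L^q}\lesssim K_0^{-s},\qquad\|f-f_0\|_{B^s_{q,\infty}}\lesssim1,\qquad\|f_0\|_{L^\infty}\lesssim K_0^D.$$

Bernstein's inequality gives $\|\partial^\alpha f_0\|_{L^\infty}\le K_0^{|\alpha|}\|f_0\|_{L^\infty}$. So the Taylor coefficients of $f_0$ of order $i$ at the origin have absolute sum $O(K_0^D(DK_0)^i/i!)$. The terms of order less than $e^2DK_0$ approximate $f_0$ on $\Omega$ within $O(e^{-K_0})$. Apply Lemma 4.2 with $n=\lceil e^2DN^{1/D}\rceil$ and $B=e^{CK_0}$. We obtain a network of width $O(N)$ and degree $DM$, with outer weights at most $\exp(CN^2M)$, that approximates $f_0$ within $O(e^{-K_0})=O(\Psi)$.

*Step 2: blocks.* Let $g_{j_0}=\Pi_{j_0}(f-f_0)$, and let $g_j=(\Pi_j-\Pi_{j-1})(f-f_0)$ for $j>j_0$. By Theorem 2.3 and the equivalence of norms on $\mathbb P_r$,

$$f-f_0=\sum_{j\ge j_0}g_j,\qquad\|g_j\|_{L^q}\lesssim2^{-js},\qquad\|g_j\|_{L^p}\lesssim2^{-j\tau}.$$

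Since $\tau>0$, the levels $j>C\ell$ contribute $O(\Psi)$ and may be dropped.

At a remaining level, put $K=2^j$ and rank the grid cubes by decreasing $\|g_j\|_{L^\infty(Q)}$. For each power of two $m\le K^D$, call the restriction of $g_j$ to the cubes with ranks in $[m,2m)$ a *block*. There are $O(\ell^2)$ blocks in all. A block is bounded by $Ca$, where

$$a=K^{-s}(m/K^D)^{-1/q}\le K^D,\qquad a\,(m/K^D)^{1/p}=K^{-\tau}m^{-\delta}.$$

*Step 3: the error on one block.* Define $\omega$ as in (2), let $k$ attain the maximum, and put $z=\min(m,K^k)=\omega NM^k$. Then

$$K^{-\tau}m^{-\delta}\le z^{-\gamma_k}=\omega^{-\gamma_k}(NM^k)^{-\gamma_k}.\tag{4}$$

If $\omega>1$, then (4) shows that the block has $L^p$ norm $O(\Psi)$, and we drop it.

If $\omega\le1$, apply Proposition 4.1 to the normalized block, with $\lambda=O(\ell)$ so large that $K^De^{-\lambda}\le(NM)^{-s}$. For ReLU, the error is $O(\Psi)$. For $\tanh$, there is an additional error $O(\omega K^{-\tau}m^{-\delta})$. When $\gamma_k\le1$, this is $O(\Psi)$ by (4). When $\gamma_k>1$, we use $\delta<1$ and $K\ge K_0$ to get

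$$\omega K^{-\tau}m^{-\delta}\le\frac{K^{-\tau}z^{1-\delta}}{NM^k}\le\frac{K^{-k(\gamma_k-1)}}{NM^k}\lesssim(NM^k)^{-\gamma_k}N^{(\gamma_k-1)(1-k/D)}.$$

The outer weights of the block networks are at most $e^{C\ell}$. Adding these networks to the one from Step 1 completes the proof. $\square$

### 4.3 Lower bounds

We apply the sign-counting method of Bartlett et al. (1998) and Maiorov & Meir (2000) on a $k$-dimensional plane.

**Theorem 4.4** (Lower bound). *For both activations, all $N,M\ge1$ and all $k\in[D]$,*

$$\mathcal E^\sigma(N,M)\gtrsim(\ell NM^k)^{-\gamma_k}.$$

*Proof.* Let $K=\lceil(C_1\ell NM^k)^{1/k}\rceil$ with $C_1$ large. Put $m=K^k$ and $I=\{0,\dots,K-1\}^k\times\{0\}^{D-k}$. Fix $\psi\in C_c^\infty((0,1)^D)$ equal to one on $[1/4,3/4]^D$. For $\varepsilon\in\{\pm1\}^I$, define

$$f_\varepsilon(y)=a\sum_{i\in I}\varepsilon_i\,\psi(Ky-i),\qquad a=cK^{-s+(D-k)/q}.$$

Then $\|f_\varepsilon\|_{L^q}\lesssim cK^{-s}$ and $\|f_\varepsilon\|_{W^{r,q}}\lesssim cK^{r-s}$. Interpolation gives $\|f_\varepsilon\|_{B^s_{q,1}}\lesssim c$, so $f_\varepsilon\in\mathcal B$ for small $c$.

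For $\Delta\ge1$, there is a piecewise polynomial $\tilde\sigma$, with $O(\Delta)$ pieces of degree $O(\Delta)$, such that $|\sigma-\tilde\sigma|\le e^{-\Delta}$ on $\mathbb R$. For ReLU, take $\tilde\sigma=\sigma$. For $\tanh$, use $\pm1$ outside $[-2\Delta,2\Delta]$ and Taylor polynomials on intervals of length at most one inside. These converge geometrically because $\tanh$ is bounded and holomorphic on $|\operatorname{Im}z|\le1$. Take $\Delta=C((NM)^3+\log m)$. Then replacing $\sigma$ by $\tilde\sigma$ turns each $F\in\mathcal F^\sigma_{N,M}$ into a function $\tilde F$ with $|F-\tilde F|\le a/2$.

The points $i/K$ lie on a $k$-plane, where a network is described by $n\lesssim NM^k$ parameters. The values $u_\nu(i/K)$ are linear in these parameters. By Theorem 2.1, their positions relative to the breakpoints of $\tilde\sigma$ divide the parameter space into at most $(CmN\Delta)^n$ regions. On each region, the $m$ values $\tilde F(i/K)$ are polynomials of degree $O(\Delta)$ in the parameters. Hence they realize at most

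$$(CmN\Delta)^n(Cm\Delta)^n\le\exp\big(CNM^k(\ell+\log m)\big)$$

sign vectors in total, where we count a zero value as positive. The constant $C$ does not depend on $C_1$, so this number is less than $e^{m/8}$ for large $C_1$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most the fraction $e^{-m/8}$ of $\{\pm1\}^I$. So some $\varepsilon$ differs from each realized vector in at least $m/4$ places. For this $\varepsilon$ and every $F\in\mathcal F^\sigma_{N,M}$,

$$\sum_{i\in I}|F(i/K)-a\varepsilon_i|^p\ge\frac m4\Big(\frac a2\Big)^p.\tag{5}$$

The class $\mathcal F^\sigma_{N,M}$ is invariant under translations. Apply (5) to $F(\cdot+z/K)$ and integrate over $z\in[1/4,3/4]^D$. This gives $\|F-f_\varepsilon\|_{L^p}\gtrsim a(m/K^D)^{1/p}=c\,m^{-\gamma_k}$. $\square$

### 4.4 The exchange between width and degree

**Corollary 4.5** (Sharp rate). *There is a constant $C$ such that, for $N,M\ge\ell^C$,*

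$$\ell^{-C}\,\Psi(N,M)\le\mathcal E^\sigma(N,M)\le\ell^{C}\,\Psi(N,M)$$

*in each of the following cases:*

*(a) $\sigma=\mathrm{ReLU}$;*

*(b) $\sigma=\tanh$ and $s\le1+(D-1)\delta$;*

*(c) $\sigma=\tanh$, and either $D=1$ or $N\ge M^{D\delta/(1-\delta)}$.*

*Moreover, $\mathcal E^{\tanh}(N,M)=M^{-s+(D-1)\delta+o(1)}$ for every $s>D\delta$, if $M\to\infty$ and $\ell^C\le N=M^{o(1)}$.*

*Proof.* Combine Theorems 4.3 and 4.4. In case (b), $\gamma_k\le\gamma_1\le1$ for all $k$, so $\Psi^+=\Psi$. The same equality is immediate if $D=1$. If $\gamma_k>1$, the $k$-th term of $\Psi^+$ equals

$$(NM^D)^{-s/D}\big(M^{D\delta}N^{\delta-1}\big)^{1-k/D},$$

which is at most $\Psi$ when $N\ge M^{D\delta/(1-\delta)}$. Finally, if $N=M^{o(1)}$, then both $\Psi$ and $\Psi^+$ are $M^{-\gamma_1+o(1)}$. $\square$

**Remark 4.6** (The $D$ regimes). Let $\delta>0$ and $N=M^\beta$. The $k$-th term of $\Psi$ is $M^{-(\beta\delta+\tau+k\delta+\beta\tau/k)}$. It is the largest term exactly when

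$$k(k-1)\frac\delta\tau\le\beta\le k(k+1)\frac\delta\tau,$$

with no upper constraint for $k=D$. Every dimension $k$ therefore has its own regime. For both activations and every $s$, the adaptive rate $P^{-s/D+o(1)}$ requires $\beta\ge D(D-1)\delta/\tau$. In cases (a) and (b) with $D\ge2$, this condition is also sufficient.

At the other extreme, polynomials of degree $M$ have worst-case error of order $M^{-s+D\delta}$, and adaptive splines with equally many parameters have error $M^{-s}$. A SUPN of polylogarithmic width recovers one of the $D$ missing factors $M^{-\delta}$.

**Example 4.7.** Take $X=W^{1,4/3}([0,1]^3)$ and $p=2$, so that $\delta=\tau=1/4$ and case (b) applies. Up to logarithms, the worst-case errors are as follows.

| Approximator | Error | Hardest targets lie near |
|---|---|---|
| Polynomial of degree $M$ | $M^{-1/4}\asymp P^{-1/12}$ | a point |
| SUPN, $N\le M^2$ | $(NM)^{-1/2}$ | a line |
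| SUPN, $M^2\le N\le M^6$ | $(NM^2)^{-3/8}$ | a plane |
| SUPN, $N\ge M^6$ | $(NM^3)^{-1/3}\asymp P^{-1/3}$ | the whole cube |

A network that spends nearly all of its budget on degree has error $P^{-1/6}$. Taking $N\ge M^6$ doubles the exponent.

## 5 Conclusion and future work

Polynomial pre-activations make a shallow network spatially adaptive, and when $q<p$ they improve on polynomial approximation by a power of the parameter count. In one dimension, degree and width are interchangeable up to logarithms. In higher dimensions they are not, and the loss is determined by the number of parameters that the network retains on planes of each dimension.

Several questions remain. For $\tanh$ with $D\ge2$ and $s>1+(D-1)\delta$, the bounds $\Psi$ and $\Psi^+$ can differ by a power at intermediate widths. The gap arises because our construction uses saturated $\tanh$ units, which are locally constant, whereas two ReLU units can switch a polynomial on and off. We have not treated $p=\infty$, determined the logarithmic factors, or proved the upper bound at bounded width. Finally, our results concern best approximation. The construction uses very large inner coefficients, and we make no claim that training finds it.

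## Appendix A. Proof of Lemma 4.2

Put $z_i=y_i^M\in[0,1]$ and write

$$\pi=\sum_{\alpha\in\{0,\dots,n-1\}^D}\pi_\alpha(y)\,z^\alpha,\qquad\pi_\alpha\in\mathbb P_{DM},\qquad\sum_\alpha\|\pi_\alpha\|_{L^\infty(\Omega)}\le B.$$

We make three substitutions, each with uniform error at most $1/(3B)$.

First, let $\epsilon=1/(3DnB^2)$ and replace $z_i$ by $(1-e^{-\epsilon z_i})/\epsilon$. This number lies in $[0,1]$ and is within $\epsilon$ of $z_i$, so the error is at most $DnB\epsilon$. Expanding gives $\sum_\alpha\tilde\pi_\alpha e^{-\epsilon\alpha\cdot z}$ over the same indices, with $\tilde\pi_\alpha\in\mathbb P_{DM}$ and

$$\sum_\alpha\|\tilde\pi_\alpha\|_{L^\infty(\Omega)}\le B_1:=B(2/\epsilon)^{Dn}.$$

Second, let $\epsilon'=1/(3BB_1^2)$ and replace $\tilde\pi_\alpha$ by $(e^{\epsilon'\tilde\pi_\alpha}-1)/\epsilon'$. The error is at most $\epsilon'B_1^2$. The result is a sum of $n^D$ differences $(e^u-e^{u'})/\epsilon'$, where $u,u'\in\mathbb P_{DM}$ are at most $1$ on $\Omega$.

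Third, let $T=6e^2n^DB/\epsilon'$ and replace each exponential $e^u$ by

$$\frac{e^u}{1+e^u/T}=\frac T2\Big(1+\tanh\frac{u-\log T}{2}\Big).$$

Each exponential changes by at most $e^2/T$, so the error is at most $2n^De^2/(T\epsilon')=1/(3B)$. The constant terms cancel in pairs. What remains is a network of width $2n^D$ and degree $DM$, whose outer weights have absolute value $T/(2\epsilon')\le(nB)^{Cn}$. $\square$
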